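# On Minimax Cardinal Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A function which is real on the real axis, and analytic and bounded by $Q$ in a strip of width $2\beta$, is observed at the integers in white noise of variance $\sigma^2$. Levit (2018) gave two-sided bounds for the minimax mean squared error of linear cardinal interpolation. They agree only for $\sigma=0$ and from a certain level $\sigma_0$ on. Below, this error is determined exactly for all $\beta,Q>0$ and $\sigma\ge0$, through the solution of an explicit cubic system. A minimax interpolant with an analytic kernel is constructed.

An R-optimal interpolant, that is, one whose maximal error equals $\sigma^2$, exists if and only if $\sigma\ge\sigma_*$, where the threshold $\sigma_*<\sigma_0$ is given by the same system. For all $\beta$ one has $\kappa\le\sigma_*^2/\sigma_0^2<1$ with $\kappa=0.858\ldots$, and both constants are best possible. If the error is also maximized over the law of the white noise, nonlinear interpolants give no improvement.

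**Keywords:** cardinal interpolation, minimax risk, Optimal Recovery, Hardy classes, Jacobi elliptic functions, interference effect.

**Mathematics Subject Classification:** primary 62G08; secondary 62C20, 33E05, 41A05.

## 1. INTRODUCTION

A method which interpolates noisy values of a function at the integers reproduces the noise at every node. Its maximal mean squared error is therefore at least the noise variance $\sigma^2$. Between the nodes the method is biased, but its variance may drop below $\sigma^2$. It is natural to ask for which $\sigma$ this drop can absorb the bias, and what can be achieved when it cannot.

For exact data and the Hardy classes in a strip, the best method is known from *Optimal Recovery*; see Osipenko [10]. It is an interpolant $I_\beta$ whose kernel is a ratio of an elliptic and a hyperbolic sine. Denote its maximal error by $r_0$. Levit [7], continuing [6], calculated the variance of $I_\beta$ and showed that its oscillations compensate those of the squared bias. Owing to this *interference effect*, the maximal error of $I_\beta$ equals $\sigma^2$ once $\sigma$ reaches a certain level $\sigma_0$. His main theorem encloses the minimax risk $R(\sigma)$ of linear interpolation as follows:

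$$\max(\sigma^2,r_0^2)\le R(\sigma)\le\sigma^2+r_0^2\big(1-\sigma^2/\sigma_0^2\big)_+ .\tag{1.1}$$

The two sides differ throughout $0<\sigma<\sigma_0$. I know of no later improvement of (1.1).

There is a general theory for estimation at a single point. By the results of Ibragimov and Khas'minskii [5] and Donoho [2], the linear minimax risk for a linear functional equals that of a hardest one-dimensional subfamily. This leaves one with an extremal problem over the function class, and does not say which point is the hardest. Extremal problems in Hardy spaces with deterministic errors in the data were studied by Osipenko [9] and by Osipenko and Stessin [12].

The present paper replaces (1.1) by an equality (Theorem 4.2). The minimax kernel is the kernel of $I_\beta$ multiplied by the square of an analytic function. This function is given by a cubic system, which simple iteration solves at a geometric rate. There is a threshold $\sigma_*<\sigma_0$ such that $R(\sigma)=\sigma^2$ exactly when $\sigma\ge\sigma_*$. One interpolant, depending only on $\beta$, serves this entire range. For $\sigma<\sigma_*$ the minimax kernel depends also on $\sigma/Q$. The interpolant $I_\beta$ is not minimax for any $0<\sigma<\sigma_0$. Theorem 4.3 gives the sharp bounds on $R(\sigma)$ and $\sigma_*$ that hold uniformly in $\beta$.

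Several devices are borrowed. Writing a dual extremal function as a square is classical; see Macintyre and Rogosinski [8]. The lower bound uses a one-dimensional subfamily, as in [2], [5]. It is extended to nonlinear methods by means of a two-point noise, an idea going back to Hodges and Lehmann [4]; see [11] for a recent use of least favorable noise in Optimal Recovery. The main new step is Theorem 4.1, which shows that interference persists for the modified kernels. As a result, the maximal risk is attained at the nodes or at the midpoints, whatever the value of $\beta$.

Section 2 describes the model, Section 3 constructs the interpolants, and Section 4 proves their optimality. The facts needed about elliptic functions, and the evaluation of one constant, are in Section 5.

## 2. INTERPOLATION OF RANDOM DATA

### 2.1. The Model

Let $S_\beta=\{w:|\operatorname{Im}w|<\beta\}$. The Hardy class $F_\beta(Q)$ consists of the functions analytic in $S_\beta$, real on $\mathbb R$, and bounded in modulus by $Q$. For an unknown $f\in F_\beta(Q)$ one observes

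$$y_j=f(j)+e_j,\qquad \mathbf Ee_j=0,\qquad \mathbf Ee_ie_j=\sigma^2\delta_{ij},\qquad i,j\in\mathbb Z.\tag{2.1}$$

A *method* $\hat f$ is a family of measurable functions $\hat f(x;\mathbf y)$ of the data, $x\in\mathbb R$. It is *interpolating* if $\hat f(j;\mathbf y)=y_j$ for all $j$. Its risk is

$$R_\sigma(\hat f)=\sup_{\mathbf e}\ \sup_{f\in F_\beta(Q)}\ \sup_{x\in\mathbb R}\ \mathbf E\big(\hat f(x;\mathbf y)-f(x)\big)^2,$$

where the first supremum is over all noise laws satisfying (2.1). For linear methods this supremum is redundant. Every interpolating method has $R_\sigma(\hat f)\ge\sigma^2$.

As in [7], $\mathcal I$ denotes the class of linear interpolants $I\mathbf y(w)=\sum_jL_j(w)y_j$. Here $L_j(i)=\delta_{ij}$, the $L_j$ are real on $\mathbb R$, and $\sum_jL_j$ converges locally uniformly in $S_\beta$. Put

$$R(\sigma)=\inf_{I\in\mathcal I}R_\sigma(I).$$

**Definition 2.1** (cf. [7]). An interpolant $I\in\mathcal I$ is **(a)** *D-optimal* if $\sum_jL_j^2(x)\le1$ on $\mathbb R$; **(b)** *R-optimal* for a given $\sigma$ if $R_\sigma(I)=\sigma^2$; **(c)** *minimax* for a given $\sigma$ if $R_\sigma(I)=R(\sigma)$.

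**Problem 1.** For each $\sigma\ge0$, find $R(\sigma)$ and a minimax interpolant.

**Problem 2.** Find all $\sigma$ for which an R-optimal interpolant exists.

### 2.2. The Interpolant $I_\beta$

Choose the modulus $k\in(0,1)$ so that $\mathbf K'=4\beta\mathbf K$. Let $\mathbf E'$ be the complete elliptic integral of the second kind of modulus $k'=\sqrt{1-k^2}$. Throughout,

$$a=\frac{\pi}{4\beta},\qquad c=\frac a{\mathbf K}=\frac\pi{\mathbf K'},\qquad d=\frac{2\mathbf E'}{\mathbf K'}-k^2,\qquad r_0=Q\sqrt k,\qquad \sigma_0^2=\frac{r_0^2}d,$$

$$\varphi(w)=\operatorname{sn}^2(2\mathbf Kw,k),\qquad \xi(w)=\cosh2aw .$$

Formula (4.2) below shows that $-d$ is the coefficient $a_1$ of [7], Theorem 4.1. Thus $\sigma_0$ is the level appearing in (1.1). For $j\ge1$ let

$$t_j=j-\tfrac12,\qquad \xi_j=\xi(t_j),\qquad b_j=\tanh^2at_j=\frac{\xi_j-1}{\xi_j+1}.$$

The interpolant $I_\beta$ has $L_j(w)=L_\beta(w-j)$, where

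$$L_\beta(w)=c\,\frac{\operatorname{sn}(2\mathbf Kw,k)}{\sinh2aw}.$$

The following result is stated in [7] in the variable $z=\tanh aw$, which maps $S_\beta$ onto the unit disk.

**Proposition 2.1** ([10]; see [7], Section 3.1.3 and Propositions 3.2, 3.3). *The function $W(w)=\sqrt k\operatorname{sn}(2\mathbf Kw,k)$ is the Blaschke product of $S_\beta$ with zero set $\mathbb Z$. If $F$ is bounded and analytic in $S_\beta$ and real on $\mathbb R$, then*

$$F(x)-\sum_{j\in\mathbb Z}L_\beta(x-j)F(j)=W(x)\int_{\partial S_\beta}\frac FW\,d\mu_x,\qquad x\in\mathbb R,\tag{2.2}$$

*where $\mu_x$ is the harmonic measure at $x$.*

Pairing the zeros $\pm t_j$ of $W(w+\frac12)$ gives

$$W\big(w+\tfrac12\big)=\Pi(\xi(w)),\qquad \Pi(\xi)=\prod_{j\ge1}\frac{\xi_j-\xi}{\xi_j+\xi}.\tag{2.3}$$

At $w=0$ this reads $\sqrt k=\prod_jb_j$. In particular,

$$b_j^2\ge k,\qquad j\ge1.\tag{2.4}$$

## 3. A FAMILY OF CARDINAL INTERPOLANTS

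### 3.1. Modified Kernels and Their Bias

Let $\mathcal G$ be the class of bounded even analytic functions $g$ in the unit disk which are real on $(-1,1)$ and satisfy $g(0)=1$. The norm and scalar product of $H^2$ are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, so $\|g\|^2$ is the sum of the squared Taylor coefficients. For $g\in\mathcal G$ put

$$I^g\mathbf y(w)=\sum_{j\in\mathbb Z}L^g(w-j)\,y_j,\qquad L^g(w)=L_\beta(w)\,g^2(\tanh aw).\tag{3.1}$$

This kernel is analytic in $S_\beta$ and decays exponentially, and $I^g\in\mathcal I$.

**Proposition 3.1.** *For $g\in\mathcal G$, $f\in F_\beta(Q)$, $\mathbf f=\{f(j)\}$ and $x\in\mathbb R$,*

$$\big(I^g\mathbf f(x)-f(x)\big)^2\le r_0^2\|g\|^4\varphi(x).$$

*Proof.* Apply (2.2) to $F(w)=f(w)g^2(\tanh a(w-x))$. On $\partial S_\beta$ one has $|W|=1$ and $|f|\le Q$. The map $w\mapsto\tanh a(w-x)$ takes $\mu_x$ to the uniform distribution on the unit circle. Hence the integral is at most $Q\|g\|^2$ in modulus. □

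Introduce the weights

$$\lambda_j=2L_\beta^2(t_j)=\frac{2c^2}{\xi_j^2-1},\qquad \rho_j=\frac{\lambda_jb_j}{1-b_j}=\frac{c^2}{\xi_j+1},\qquad j\ge1 .$$

The variance of $I^g\mathbf y(\frac12)$ is $\sigma^2V(g)$, and its mean squared error is at most $M_\sigma(g)$, where

$$V(g)=\sum_{j\ge1}\lambda_j\,g^4\big(\sqrt{b_j}\big),\qquad M_\sigma(g)=r_0^2\|g\|^4+\sigma^2V(g).$$

We shall calculate $m(\sigma)=\inf_{\mathcal G}M_\sigma$. Some sums of the weights are needed first.

**Lemma 3.1.** **(a)** *The following identities hold:*

$$\frac{c^2}4\sum_{n\in\mathbb Z}\frac1{\cosh^2a(x-n)}=\frac{\mathbf E'}{\mathbf K'}-k^2\varphi(x),\tag{3.2}$$

$$c^2\sum_{n\in\mathbb Z}\frac1{\sinh^22a(x-n)}=\frac1{\varphi(x)}-d-k^2\big(1-\varphi(x)\big).\tag{3.3}$$

**(b)** *One has*

$$\sum_j\lambda_j=1-d,\qquad 2\sum_j\rho_j=d-k^2,\qquad 3\sum_j\rho_jb_j<d,\qquad \frac{c^2}a\le d.\tag{3.4}$$

*Proof.* **(a)** Both sides of (3.2) are elliptic with periods $1$ and $4i\beta$. Modulo periods, each has a single pole, with principal part $-(2\mathbf K)^{-2}(x-2i\beta)^{-2}$. So their difference is constant. Both sides have mean zero on the segment $[\frac12,\frac12+4i\beta]$: the left side because $\tanh ax$ has period $4i\beta$, and the right side by (5.3). This proves (3.2).

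Now replace $x$ by $x+2i\beta$ in (3.2) and apply (5.1). Combining the result with (3.2) through $4\sinh^{-2}2v=\sinh^{-2}v-\cosh^{-2}v$ gives (3.3).

**(b)** The two equalities are (3.3) and (3.2) at $x=\frac12$. In particular $0<d<1$.

Differentiate (3.2) twice at $x=\frac12$, where $\varphi''=-8\mathbf K^2k'^2$. This gives $\sum_j\rho_j(6b_j-2)=8k^2k'^2/c^2$. By (5.4),

$$3\sum_j\rho_jb_j=\sum_j\rho_j+\frac{4k^2k'^2}{c^2}<\sum_j\rho_j+k\le\sum_j\rho_j+\frac{\mathbf E'}{\mathbf K'}=d .$$

Finally, integrating (3.2) over $[0,1]$ gives $c^2/a=2\mathbf E'/\mathbf K'-2k^2\int_0^1\varphi$. By (5.1), $\varphi(x)+\varphi(x+\frac12)\ge1$, so $\int_0^1\varphi\ge\frac12$. □

### 3.2. The Cubic System

For $0\le\nu\le1/d$ consider the equations

$$u_i=1-\nu\sum_{j\ge1}\lambda_j\,\frac{b_ib_j}{1-b_ib_j}\,u_j^3,\qquad i\ge1.\tag{3.5}$$

**Proposition 3.2.** *System (3.5) has exactly one solution with all $u_j\in[0,1]$. The solution is continuous in $\nu$, uniformly in $j$. The iterations of (3.5) started at $u\equiv1$ converge to it geometrically.*

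*Proof.* The coefficients satisfy $\lambda_jb_ib_j/(1-b_ib_j)\le b_i\rho_j$, and $\nu\sum_j\rho_j<\frac12$ by (3.4). Hence the right side maps $[0,1]^{\mathbb N}$ into the set $\{u:1-b_j/2\le u_j\le1\}$. This set is complete in the metric $\sup_j|u_j-u_j'|/b_j$. On it the map has Lipschitz constant at most $3d^{-1}\sum_j\rho_jb_j<1$, and it is also Lipschitz in $\nu$. The contraction principle gives all the assertions. □

With this solution define

$$g_\nu(z)=1-\nu\sum_{j\ge1}\lambda_ju_j^3\,\frac{b_jz^2}{1-b_jz^2},\qquad I^\nu=I^{g_\nu}.\tag{3.6}$$

The series converges uniformly in the closed disk, where $|g_\nu-1|\le\nu\sum_j\rho_j<\frac12$. Thus $g_\nu\in\mathcal G$ and $g_\nu(\sqrt{b_j})=u_j$. Since $g_\nu$ is non-increasing on $[0,1]$, the $u_j$ are non-increasing. In the strip, (3.6) becomes

$$g_\nu(\tanh aw)=U(\xi(w)),\qquad U(\xi)=\gamma_0+\sum_{j\ge1}\frac{\gamma_j}{\xi+\xi_j},\tag{3.7}$$

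with $\gamma_j=\nu c^2u_j^3$ for $j\ge1$ and $\gamma_0=1-\nu\sum_j\rho_ju_j^3$. Consequently,

$$\gamma_0\ge0,\qquad 0\le\gamma_j\le\gamma_1\quad(j\ge1),\qquad U(1)=1.\tag{3.8}$$

Put

$$N=N(\nu)=\|g_\nu\|^2,\qquad T=T(\nu)=\sum_j\lambda_ju_j^3,\qquad V=V(g_\nu)=\sum_j\lambda_ju_j^4,$$

and define $\sigma(\nu)\ge0$ by

$$\sigma^2(\nu)=r_0^2\,\nu\,N(\nu).\tag{3.9}$$

**Proposition 3.3.** **(a)** *$N+\nu V=1+\nu T$.*

**(b)** *For $\sigma=\sigma(\nu)$, the function $g_\nu$ is the only minimizer of $M_\sigma$ on $\mathcal G$, and $m(\sigma)=r_0^2N(1+\nu T)$.*

**(c)** *The function $\sigma(\nu)$ is continuous and strictly increasing, and its range contains $[0,\sigma_0]$.*

**(d)** *The equation*

$$\nu\big(1-T(\nu)\big)=1\tag{3.10}$$

*has a unique root $\nu_*\in(0,1/d]$. The number $\sigma_*=\sigma(\nu_*)$ satisfies $r_0<\sigma_*<\sigma_0$. Moreover, $m(\sigma_*)=\sigma_*^2$, and $m(\sigma)>\sigma^2$ for $\sigma<\sigma_*$.*

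*Proof.* For an even $h\in H^2$ with real coefficients, $\langle h,bz^2/(1-bz^2)\rangle=h(\sqrt b)-h(0)$. Therefore, for every $g\in\mathcal G$,

$$\langle g-g_\nu,g_\nu\rangle+\nu\sum_j\lambda_ju_j^3\big(g(\sqrt{b_j})-u_j\big)=0.\tag{3.11}$$

**(a)** Take $g\equiv1$ in (3.11).

**(b)** The functional $M_\sigma$ is strictly convex. By (3.9), its derivative at $g_\nu$ in the direction $g-g_\nu$ is $4r_0^2N$ times the left side of (3.11). Hence $g_\nu$ is the only minimizer. The minimum is $r_0^2N(N+\nu V)$, and (a) applies.

**(c)** Continuity follows from (a) and Proposition 3.2. If $\sigma(\nu)=\sigma(\nu')$, then $g_\nu=g_{\nu'}$ by (b), and so $\nu=\nu'$ by (3.9). It remains to note that $\sigma(0)=0$ and that $\sigma(1/d)\ge\sigma_0$, since $N\ge1$.

**(d)** For $\sigma=\sigma(\nu)>0$,

$$\frac1\nu+T(\nu)=\frac{m(\sigma)}{\sigma^2}=\min_{g\in\mathcal G}\Big(\frac{r_0^2\|g\|^4}{\sigma^2}+V(g)\Big).$$

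The left side is continuous and tends to infinity as $\nu\to0$. The right side is strictly decreasing in $\sigma$. Since $g_\nu\not\equiv1$ for $\nu>0$,

$$m(\sigma_0)<M_{\sigma_0}(1)=r_0^2+\sigma_0^2(1-d)=\sigma_0^2 .$$

So the ratio crosses the value $1$ exactly once, at a point $\sigma_*<\sigma_0$. With $g_*=g_{\nu_*}$, the equality $m(\sigma_*)=\sigma_*^2$ reads

$$r_0^2\|g_*\|^4=\sigma_*^2\big(1-V(g_*)\big),\tag{3.12}$$

which gives $\sigma_*>r_0$. □

We write $I^*=I^{\nu_*}$. Neither (3.5) nor (3.10) involves $Q$ or $\sigma$, so $I^*$ depends only on $\beta$.

### 3.3. The Extremal Element

The function in $F_\beta(Q)$ which corresponds to $g_\nu$ is defined by

$$f_\nu\big(w+\tfrac12\big)=Q\,\Pi(\xi)\,\frac{U(-\xi)}{U(\xi)},\qquad \xi=\xi(w).$$

**Proposition 3.4.** *The function $f_\nu$ belongs to $F_\beta(Q)$, and*

$$f_\nu(\tfrac12)=r_0(1+\nu T),\qquad \sum_{j\in\mathbb Z}f_\nu^2(j)=r_0^2\nu^2V .$$

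*Proof.* On the closed strip $\operatorname{Re}\xi\ge0$. Hence $|\Pi(\xi)/(\xi_j-\xi)|\le|\xi_j+\xi|^{-1}\le1/\xi_j$. It follows that the series for $\Pi(\xi)U(-\xi)$ converges uniformly to a bounded function, analytic in the strip and continuous on its closure. Since $|U(\xi)|>\frac12$, the function $f_\nu$ has the same properties. It is real on $\mathbb R$.

On $\partial S_\beta$ the variable $\xi$ is imaginary. There $U(-\xi)=\overline{U(\xi)}$, and so $|f_\nu|=Q$. The Phragmén–Lindelöf principle gives $|f_\nu|\le Q$ in $S_\beta$.

Next, $\Pi(1)=\sqrt k$ and

$$U(-1)=U(1)+\sum_j\frac{2\gamma_j}{\xi_j^2-1}=1+\nu T,$$

which gives $f_\nu(\frac12)$. By (2.3), as $w\to t_j$,

$$\Big|\frac{\Pi(\xi)}{\xi_j-\xi}\Big|\to\frac{2\mathbf K\sqrt k}{2a\sinh2at_j}=\frac{\sqrt k}{c\sinh 2at_j}.$$

Thus $|f_\nu(j)|=|f_\nu(1-j)|=r_0\nu c\,u_j^2/\sinh2at_j$ for $j\ge1$. Squaring and summing completes the proof. □

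## 4. OPTIMALITY OF THE INTERPOLANTS $I^\nu$

### 4.1. Variance Function of $I^\nu$

The kernel of $I^\nu$ was fitted to the midpoint only. We now study its variance on the whole line. Write $\operatorname{Var}I^\nu\mathbf y(x)=\sigma^2s(x)$ and put

$$\Delta(\xi)=\frac{1-U^4(\xi)}{\xi^2-1},\qquad P(x)=\sum_{n\in\mathbb Z}\Delta\big(\xi(x-n)\big).\tag{4.1}$$

The function $P$ is even and has period $1$. By (3.1), (3.3) and (3.7),

$$s(x)=1-\varphi(x)\big[d+k^2(1-\varphi(x))+c^2P(x)\big].\tag{4.2}$$

For $\nu=0$ one has $P\equiv0$, and (4.2) is Theorem 4.1 of [7].

**Theorem 4.1.** *Let $\beta>0$, and let $U$ be any function of the form (3.7) satisfying (3.8). Then $P$ is non-increasing on $[0,\frac12]$.*

*Proof.* For $\xi\ge1$ one has $0\le1-U(\xi)\le(\xi-1)/(\xi+1)$, so $0\le\Delta(\xi)\le4(\xi+1)^{-2}$. Truncate the series (3.7) and increase $\gamma_0$ so as to keep $U(1)=1$. By dominated convergence, it suffices to treat such truncations. We therefore assume that only finitely many $\gamma_j$ are non-zero. Fix $0<x<\frac12$, so that $\varphi'(x)>0$.

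1°. **A residue formula for $P'(x)$.** The rational function $\Delta$ vanishes at infinity, and its poles are among $-1$ and the points $-\xi_j$. Its partial fraction expansion can be written as

$$\Delta(\xi)=\sum_{\eta_0\in\{1,\xi_1,\xi_2,\dots\}}\ \operatorname*{res}_{\eta=\eta_0}\ \frac{U^4(-\eta)-1}{(\eta^2-1)(\xi+\eta)}.\tag{4.3}$$

For $\eta=\cosh2at$,

$$\frac1{\xi(x)+\eta}=\frac{\tanh a(x+t)-\tanh a(x-t)}{2\sinh2at}.$$

Hence (3.2) and (5.2) give

$$\frac\partial{\partial x}\sum_{n}\frac1{\xi(x-n)+\eta}=-\frac{2ak^2}{c^2}\,\frac{\varphi(x+t)-\varphi(x-t)}{\sinh2at}=-k^2\varphi'(x)\,\frac{d\Omega}{d\eta},$$

where

$$\Omega=\frac{\varphi(t)}{1-k^2\varphi(x)\varphi(t)}.$$

Being even in $t$, the function $\Omega$ is analytic in $\eta$ near $[1,\infty)$. At $\eta=1$ one has $d\Omega/d\eta=2/c^2$.

Write the residues in (4.3) as integrals over small circles, sum over $n$, and differentiate in $x$. The series involved converge uniformly on these circles. The result is

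$$P'(x)=-\frac{k^2\varphi'(x)}{c^2}\Big(U^4(-1)-1-\sum_{j\ge1}\Lambda_j\Big),\qquad \Lambda_j=-c^2\operatorname*{res}_{\eta=\xi_j}\frac{U^4(-\eta)}{\eta^2-1}\,\frac{d\Omega}{d\eta}.\tag{4.4}$$

We must show that $\sum_j\Lambda_j\le U^4(-1)-1$.

2°. **Laurent expansions at $\eta=\xi_j$.** Write $b=b_j$, and introduce the local variable $\zeta$ by $\eta=\xi_j-(\xi_j-1)\zeta$. With $p_i=\gamma_i/(\xi_i-1)$,

$$U(-\eta)=\frac{p_j}\zeta+A_j-B_j\zeta+O(\zeta^2),$$

$$A_j=\gamma_0+\sum_{i\ne j}p_i\,\frac{\xi_i-1}{\xi_i-\xi_j},\qquad B_j=\sum_{i\ne j}\frac{\gamma_i(\xi_j-1)}{(\xi_i-\xi_j)^2}\ge0,$$

the sums being over $i\ge1$.

Let $\delta=2a(t-t_j)$ and $C=\coth2at_j=(1+b)/(2\sqrt b)$. The equation $\eta=\cosh2at$ becomes $\sinh\delta+C(\cosh\delta-1)=v$, where $v=-\sqrt b\,\zeta$. Inverting it gives

$$\delta^2=v^2-Cv^3+\Big(\frac54C^2-\frac13\Big)v^4+O(v^5).$$

Put $\omega=1-k^2\varphi(x)\in[k'^2,1]$. By (5.1),

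$$\Omega=\frac1\omega-\frac{k'^2\operatorname{sn}^2(\delta/c)}{\omega\big(\omega-(\omega-k'^2)\operatorname{sn}^2(\delta/c)\big)}=\frac1\omega-\frac{k'^2}{\omega^2}\Big(\frac{\delta^2}{c^2}-\chi\frac{\delta^4}{c^4}\Big)+O(\delta^6),$$

where

$$\chi=\frac{1+k^2}3-1+\frac{k'^2}\omega\ \ge\ \frac{1-2k^2}3 .$$

Substituting the expansion of $\delta^2$, we obtain

$$\Omega=\frac1\omega-\frac{k'^2b}{\omega^2c^2}\Big[\zeta^2+\frac{1+b}2\zeta^3+\Big(\frac5{16}(1+b)^2-\frac b3-\frac{\chi b}{c^2}\Big)\zeta^4\Big]+O(\zeta^5).$$

Since $\eta^2-1=4b(1-b)^{-2}(1-\zeta)(1-b\zeta)$, it follows that

$$-\frac{c^2}{\eta^2-1}\,\frac{d\Omega}{d\zeta}=\varepsilon_1\zeta+\varepsilon_2\zeta^2+\varepsilon_3\zeta^3+O(\zeta^4),$$

where, with $\Gamma=\frac53+2\chi/c^2$,

$$\varepsilon_1=\frac{k'^2(1-b)^2}{2\omega^2},\qquad \varepsilon_2=\frac74(1+b)\,\varepsilon_1,\qquad \varepsilon_3=\Big(\frac{19}8(1+b)^2-b\Gamma\Big)\varepsilon_1 .$$

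The residue of a differential does not depend on the local variable. Therefore

$$\Lambda_j=\varepsilon_3p_j^4+4\varepsilon_2p_j^3A_j+\varepsilon_1\big(6p_j^2A_j^2-4p_j^3B_j\big).\tag{4.5}$$

3°. **Bounds on the coefficients.** We claim that

$$0<\varepsilon_1\le\tfrac12(1-b),\qquad 0<\varepsilon_2\le\tfrac78(1-b),\qquad \varepsilon_3\le1-b^4.\tag{4.6}$$

By (2.4), $\omega\ge k'^2\ge1-b^4$. Hence

$$\varepsilon_1\le\frac{(1-b)^2}{2k'^2}\le\frac{1-b}{2(1+b)(1+b^2)},$$

which gives the first two claims. The third follows once we show that

$$\frac{19}8(1+b)^2-b\Gamma\le2(1+b)^2(1+b^2)^2.\tag{4.7}$$

Suppose $k\ge\frac1{10}$. If $\chi\ge0$, then $\Gamma>0$. If $\chi<0$, then $k^2>\frac12$, so $c^2>2$ by (5.4); since $\chi\ge-\frac13$, again $\Gamma>0$. Also $2(1+b^2)^2\ge2(1+k)^2\ge2.42>\frac{19}8$. Thus (4.7) holds.

Suppose $k<\frac1{10}$. Then $\chi\ge0.98/3$ and $c^{-2}=\mathbf K^2/a^2\ge\pi^2/(4a^2)$, so $\Gamma>\frac53+\frac3{2a^2}$. On the other hand, $1/b\le\coth^2(a/2)\le1+4/a^2$. Hence

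$$\frac38\cdot\frac{(1+b)^2}b\le\frac38\Big(3+\frac1b\Big)\le\frac32+\frac3{2a^2}<\Gamma .$$

The left side of (4.7) is therefore at most $2(1+b)^2$. This proves (4.6).

Since $B_j\ge0$ and $b_j\ge b_1$, relations (4.5) and (4.6) give

$$\Lambda_j\le(1-b_1^4)p_j^4+(1-b_1)\Big(\frac72p_j^3(A_j)_++3p_j^2A_j^2\Big).\tag{4.8}$$

4°. **Summation of the residues.** Put $p=p_1$ and $q=\gamma_0+\sum_{j\ge2}p_j$. Then

$$U(-1)=p+q,\qquad 1=U(1)=\gamma_0+\sum_jb_jp_j\le b_1p+q.\tag{4.9}$$

Since $\xi_j-1=2\sinh^2at_j$, we have $(\xi_i-1)/(\xi_j-1)\ge(t_i/t_j)^2$ for $i>j$. Let $X_j=(2j+1)^2/(8j)$, an increasing sequence. The factor $(\xi_i-1)/(\xi_i-\xi_j)$ lies in $(0,X_j]$ if $i>j$, and in $[1-X_i,0)$ if $i<j$. As $X_1=\frac98$, this yields

$$0\le A_1\le\frac98q,\qquad -\frac p8-X_jq\le A_j\le X_jq\quad(j\ge2).$$

By (4.8),

$$\Lambda_1\le(1-b_1^4)p^4+(1-b_1)\big(4p^3q+4p^2q^2\big).\tag{4.10}$$

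For $j\ge2$, the condition $\gamma_j\le\gamma_1$ gives $p_j\le p/(2j-1)^2$. Hence

$$p_j\le\frac p9,\qquad p_jX_j\le p_jX_j^2\le\Big(\frac{25}{48}\Big)^2p\le0.28\,p .$$

We also have $1-b_1^4\le4(1-b_1)$, $A_j^2\le p^2/32+2X_j^2q^2$, and $\sum_{j\ge2}p_j^n\le q^n$ for $n\ge1$. With these bounds, (4.8) gives

$$\sum_{j\ge2}\Lambda_j\le(1-b_1)\Big[\Big(\frac49+0.98+1.68\Big)pq^3+\frac3{32}p^2q^2\Big].\tag{4.11}$$

Adding (4.10) and (4.11), and then using (4.9),

$$\begin{aligned}\sum_j\Lambda_j&\le(1-b_1^4)p^4+(1-b_1)\big(4p^3q+6p^2q^2+4pq^3\big)\\&\le(p+q)^4-(b_1p+q)^4\le U^4(-1)-1 .\end{aligned}$$

By (4.4), $P'(x)\le0$. □

### 4.2. D-Optimality and Interference

**Proposition 4.1.** *Let $\beta>0$ and $0\le\nu\le1/d$. Then $I^\nu$ is D-optimal, and*

$$s(x)\le1-(1-V)\varphi(x),\qquad x\in\mathbb R.\tag{4.12}$$

*For all $\sigma\ge0$, $f\in F_\beta(Q)$ and $x\in\mathbb R$,*

$$\mathbf E\big(I^\nu\mathbf y(x)-f(x)\big)^2\le\sigma^2\operatorname{cn}^2(2\mathbf Kx,k)+M_\sigma(g_\nu)\operatorname{sn}^2(2\mathbf Kx,k).\tag{4.13}$$

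*Proof.* By Theorem 4.1, the bracket in (4.2) is smallest at $x=\frac12$. Since $s(\frac12)=V$, its value there is

$$1-V=d+c^2P(\tfrac12)>0.\tag{4.14}$$

This gives (4.12) and D-optimality. Adding the bias bound of Proposition 3.1 gives (4.13). □

### 4.3. Minimax Risk and R-Optimality

The next lemma is the one-dimensional bound of [2], [5], with the noise chosen so that it covers nonlinear methods.

**Lemma 4.1.** *Let $\sigma>0$ and $f\in F_\beta(Q)$, and suppose that $\tau^2=\sum_jf^2(j)$ is positive and finite. Then every method $\hat f$ satisfies*

$$R_\sigma(\hat f)\ge\frac{\sigma^2f^2(\frac12)}{\sigma^2+\tau^2}.$$

*Proof.* Let $\mathbf n=\{f(j)/\tau\}$ and $h=\sqrt{\sigma^2+\tau^2}$. Let $\theta=\pm1$ with equal probabilities. Given $\theta$, let $Y=\pm h$ with probabilities $\frac12(1\pm\theta\tau/h)$. Then $Y$ has conditional mean $\theta\tau$ and conditional variance $\sigma^2$. Let $\mathbf Z$ be a sequence of independent $\mathcal N(0,\sigma^2)$ variables, independent of $(\theta,Y)$. Put

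$$\mathbf y=Y\mathbf n+\mathbf Z-\Big(\sum_jn_jZ_j\Big)\mathbf n .$$

Given $\theta$, these data satisfy (2.1) for the function $\theta f\in F_\beta(Q)$.

One has $\mathbf E(\theta\mid Y,\mathbf Z)=\tau Y/h^2$. So the conditional variance of $\theta$ equals $\sigma^2/h^2$. Every estimator of $\theta f(\frac12)$ therefore has average risk at least $\sigma^2f^2(\frac12)/h^2$. □

Problems 1 and 2 are solved by the following theorem, the main result of the paper.

**Theorem 4.2.** *Let $\beta,Q>0$, and let $\sigma_*^2=Q^2k\,\nu_*N(\nu_*)$, where $\nu_*$ is the root of (3.10).*

**(a)** *Let $0\le\sigma\le\sigma_*$, and let $\nu\in[0,\nu_*]$ be the unique solution of $Q^2k\,\nu N(\nu)=\sigma^2$. Then*

$$R(\sigma)=R_\sigma(I^\nu)=Q^2k\,N(\nu)\big(1+\nu T(\nu)\big).$$

*This value exceeds $\sigma^2$ if $\sigma<\sigma_*$. It is also the minimum of $R_\sigma(\hat f)$ over all methods, including nonlinear and non-interpolating ones.*

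**(b)** *For all $\sigma\ge\sigma_*$,*

$$R(\sigma)=R_\sigma(I^*)=\sigma^2 .$$

**(c)** *For each $\sigma>\sigma_*$, some linear non-interpolating method has risk less than $\sigma^2$.*

*Proof.* **(a)** By Proposition 3.3, $M_\sigma(g_\nu)=m(\sigma)\ge\sigma^2$, with strict inequality if $\sigma<\sigma_*$. Hence (4.13) gives $R_\sigma(I^\nu)\le m(\sigma)$.

For $\sigma>0$, apply Lemma 4.1 to $f_\nu$. By (3.9) and Propositions 3.3 and 3.4, every method satisfies

$$R_\sigma(\hat f)\ge\frac{r_0^2\nu N\cdot r_0^2(1+\nu T)^2}{r_0^2\nu N+r_0^2\nu^2V}=r_0^2N(1+\nu T)=m(\sigma).$$

For $\sigma=0$, the functions $\pm QW$ produce the same data, so $R_0(\hat f)\ge r_0^2=m(0)$.

**(b)** By (3.12), $M_\sigma(g_*)=\sigma^2-(\sigma^2-\sigma_*^2)(1-V(g_*))\le\sigma^2$. Now use (4.13). The reverse inequality holds for every interpolating method.

**(c)** Consider $(1-\epsilon)I^*$ with $0<\epsilon<1$, and put $\vartheta=(1-V(g_*))\varphi(x)$. By (4.12), (3.12) and Proposition 3.1, the mean squared error at $x$ is at most

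$$(1-\epsilon)^2\sigma^2(1-\vartheta)+\big((1-\epsilon)\sigma_*\sqrt\vartheta+\epsilon Q\big)^2\le(1-\epsilon)^2\sigma^2+\frac{\epsilon^2Q^2\sigma^2}{\sigma^2-\sigma_*^2}.$$

The last step is the Cauchy–Schwarz inequality with weights $\sigma_*^2/\sigma^2$ and $1-\sigma_*^2/\sigma^2$. The right side is less than $\sigma^2$ for small $\epsilon$. □

**Corollary 4.1.** **(a)** *An R-optimal interpolant exists if and only if $\sigma\ge\sigma_*$.*

**(b)** *An interpolant minimizing $R_\sigma$ among all methods exists if and only if $\sigma\le\sigma_*$.*

**(c)** *For $0<\sigma<\sigma_0$, the upper bound in (1.1) is strict and $I_\beta$ is not minimax.*

*Proof.* Parts (a) and (b) follow directly from the theorem. For $\sigma<\sigma_0$, the upper bound in (1.1) equals $M_\sigma(1)$. This is the error of $I_\beta$ at $x=\frac12$ for $f=QW$. It exceeds $\sigma^2$, and for $\sigma>0$ it exceeds $m(\sigma)$ by Proposition 3.3. Since $R(\sigma)=\max(\sigma^2,m(\sigma))$, part (c) follows. □

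**Remark 4.1.** For linear methods, Theorem 4.2 holds under each fixed law of the white noise. For nonlinear methods, the supremum over noise laws in the definition of $R_\sigma$ is used. The exact nonlinear risk under Gaussian noise is not determined here.

### 4.4. Uniform Bounds and the Limiting Cases

It remains to compare $\sigma_*$ with $\sigma_0$. For $g\in\mathcal G$ and $t\ge0$ put

$$J(g)=1+\frac12\int_0^1\big(1-g^4(z)\big)\big(z^{-2}-1\big)\,dz,$$

$$\Psi(t)=\inf_{g\in\mathcal G}\big(\|g\|^4-tJ(g)\big),\qquad \kappa=\inf_{g\in\mathcal G:\,J(g)>0}\frac{\|g\|^4}{J(g)}.$$

These quantities do not depend on $\beta$ or $Q$. It is shown in Section 5 that $0.858<\kappa<0.859$.

**Theorem 4.3.** **(a)** *For all $\beta,Q>0$, $t\ge0$ and $\sigma^2=t\sigma_0^2$,*

$$\Big(1-\frac t\kappa\Big)_+\le\Psi(t)_+\le\frac{R(\sigma)-\sigma^2}{r_0^2}\le(1-t)_+,\qquad \kappa\le\frac{\sigma_*^2}{\sigma_0^2}<1 .$$

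**(b)** *As $\beta\to\infty$ with $t$ fixed, the two ratios in (a) tend to $\Psi(t)_+$ and $\kappa$. In particular,*

$$\sigma_*^2\sim4\pi\kappa\,Q^2\beta e^{-2\pi\beta}.$$

**(c)** *As $\beta\to0$ with $t$ fixed, they tend to $(1-t)_+$ and $1$.*

*Proof.* Put $J_\beta(g)=(1-V(g))/d$. By Theorem 4.2 and Proposition 3.3,

$$\frac{R(\sigma)-\sigma^2}{r_0^2}=\min_{g\in\mathcal G}\big(\|g\|^4-tJ_\beta(g)\big)_+,\qquad \frac{\sigma_*^2}{\sigma_0^2}=\min_{g\in\mathcal G:\,J_\beta(g)>0}\frac{\|g\|^4}{J_\beta(g)}.\tag{4.15}$$

Both minima are attained at functions of the form $g_\nu$.

For $g\in\mathcal G$, the function $D_g(v)=(1-g^4(\tanh v))/\sinh^22v$ is continuous on $\mathbb R$ and decays exponentially. The substitution $z=\tanh v$ and (3.4) give

$$J(g)=1+\int_{\mathbb R}D_g(v)\,dv,\qquad J_\beta(g)=1+\frac{c^2}{ad}\cdot a\sum_{n\in\mathbb Z}D_g\big(a(n-\tfrac12)\big).\tag{4.16}$$

**(a)** For $g=g_\nu$ the sum in (4.16) equals $P(\frac12)$. By Theorem 4.1,

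$$0\le aP(\tfrac12)\le a\int_0^1P(x)\,dx=J(g_\nu)-1 .$$

Since $c^2\le ad$, we get $J_\beta(g_\nu)\le J(g_\nu)$. Now (4.15) yields the lower bounds $\Psi(t)_+$ and $\kappa$. For $t\le\kappa$,

$$\|g\|^4-tJ(g)\ge\|g\|^4(1-t/\kappa)\ge1-t/\kappa .$$

The upper bounds follow from (4.15) with $g\equiv1$ and from Proposition 3.3(d).

**(b)** Here $a\to0$, and $c^2/(ad)\to1$ by (5.5). The Riemann sums in (4.16) converge, so $J_\beta(g)\to J(g)$ for each fixed $g$. By (4.15), the upper limits of the two ratios are at most $\Psi(t)_+$ and $\kappa$. Part (a) supplies the lower limits. Finally, (5.5) gives $\sigma_0^2\sim4\pi Q^2\beta e^{-2\pi\beta}$.

**(c)** Here $k\to1$, and $d\to1$ because $k^2<d<1$. Since $R(\sigma)\ge\max(\sigma^2,r_0^2)$ and $\sigma_*>r_0$, the two ratios are at least $(1-t/d)_+$ and $d$. □

**Remark 4.2.** The asymptotic bound on $\sigma_0^2/Q^2$ printed in [7], Remark 4.1, omits the factor $4$ in $k\sim4e^{-2\pi\beta}$. With this factor restored, it is consistent with part (b).

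## 5. APPENDIX

### 5.1. Elliptic Functions

The following facts are standard; see [1], [3]. The function $\varphi$ is even and elliptic, with periods $1$ and $4i\beta$. It increases from $0$ to $1$ on $[0,\frac12]$, and

$$\varphi(x+2i\beta)=\frac1{k^2\varphi(x)},\quad \varphi\big(x+\tfrac12\big)=\frac{1-\varphi(x)}{1-k^2\varphi(x)},\quad \operatorname{sn}^2v=v^2-\frac{1+k^2}3v^4+O(v^6).\tag{5.1}$$

The addition theorem for $\operatorname{sn}$ gives

$$\varphi(x+t)-\varphi(x-t)=\frac{\varphi'(x)\varphi'(t)}{4\mathbf K^2\big(1-k^2\varphi(x)\varphi(t)\big)^2}.\tag{5.2}$$

Further,

$$k\operatorname{sn}(\mathbf K+iv,k)=\operatorname{dn}(v+\mathbf K',k'),\qquad \int_0^{2\mathbf K'}\operatorname{dn}^2(v,k')\,dv=2\mathbf E'.\tag{5.3}$$

By Gauss's formula, $c/2=\pi/(2\mathbf K')$ is the arithmetic-geometric mean of $1$ and $k$. By the Cauchy–Schwarz inequality, $\mathbf E'\mathbf K'\ge\pi^2/4$. Hence

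$$k\le\frac{c^2}4\le\frac{\mathbf E'}{\mathbf K'}.\tag{5.4}$$

The nome is $e^{-4\pi\beta}$. As $\beta\to\infty$, one has $\mathbf K\to\pi/2$ and $\mathbf E'\to1$, and

$$k\sim4e^{-2\pi\beta},\qquad d\sim\frac1{\pi\beta},\qquad \frac{c^2}a\sim\frac1{\pi\beta}.\tag{5.5}$$

### 5.2. The Constant $\kappa$

Put

$$m_n=\frac12\int_0^1z^{2n}(z^{-2}-1)\,dz=\frac1{4n^2-1},\qquad n\ge1.$$

For $g=1-0.24z^2-0.04z^4$, expanding $1-g^4$ gives $J(g)=1.30617\ldots$, while $\|g\|^4=1.0592^2<1.12191$. Hence $\kappa<0.859$.

For the lower bound, let $g=1-\sum_{n\ge1}\alpha_nz^{2n}\in\mathcal G$ and $r=(\sum_n\alpha_n^2)^{1/2}$. Put $h=1-z^2/4$. The inequality $g^4\ge h^4+4h^3(g-h)$ gives

$$J(g)\le J(h)-\frac{G_1}4+\sum_n\alpha_nG_n,$$

where

$$G_n=2\int_0^1h^3z^{2n}(z^{-2}-1)\,dz=4m_n-3m_{n+1}+\frac34m_{n+2}-\frac1{16}m_{n+3}.$$

Here $J(h)=1+m_1-\frac38m_2+\frac1{16}m_3-\frac1{256}m_4$, and $J(h)-G_1/4<1.0217$. The numbers $G_1,\dots,G_4$ are less than $1.15377$, $0.19223$, $0.07381$ and $0.03812$, respectively.

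Since $0<G_n\le4m_n$ and $16\sum_nm_n^2=\pi^2-8$, one has $\sum_{n\ge5}G_n^2<0.00363$. Thus $\sum_nG_n^2<1.1742^2$, and

$$J(g)\le1.0217+1.1742\,r .$$

The tangent to the convex function $(1+r^2)^2$ at $r=0.2384$ gives

$$\|g\|^4=(1+r^2)^2\ge0.87664+1.00779\,r .$$

Both $0.87664/1.0217$ and $1.00779/1.1742$ exceed $0.858$. Therefore $\kappa>0.858$.
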